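# What Can Reachability Orders Prove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability orders certify that a parametric Markov chain (pMC) is monotonic by comparing the successors of each state. This paper determines what they can prove on a closed graph-preserving box when the pMC may be replaced by any linear pMC with the same solution function $f$. An order read off from the graph alone can certify a parameter $p$ if and only if $\partial_pf$ is nowhere zero or identically zero. Arbitrary reachability orders can certify that $f$ increases in $p$ if and only if $|\partial_p^2f|\le C\,\partial_pf$ for some $C>0$. When graph-based witnesses exist, doubly exponential size suffices. Doubly exponential size can also be necessary, even with arbitrary orders and region splitting.

## 1 Introduction

The transition probabilities of a parametric Markov chain (pMC) are polynomials over real parameters. Its probability of reaching a target is a rational function $f$ of these parameters, the *solution function*. Many synthesis questions become easy when $f$ is monotonic. An optimum over a box, for instance, then lies in a known corner. Deciding monotonicity, however, is coETR-hard [1, 3].

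Spel, Junges and Katoen [1] gave a cheap sufficient criterion. Their algorithm builds a *reachability order* by inserting each state between its successors. If raising a parameter moves probability upwards in this order at every state, then $f$ increases. The criterion succeeds on several standard benchmarks and has been combined with parameter lifting and region splitting [2]. Yet it answers "unknown" on some very small monotonic pMCs. Transforming the model is one remedy suggested in [1], and transformations have since proved effective for parameter lifting [4]. This raises a basic question: is a failure an accident of how the model is written down, or is there monotonicity that no reachability order can see?

This paper answers the question for closed graph-preserving boxes and any number of parameters. We allow the pMC to be replaced by any *linear* pMC with the same solution function on the box.

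- *Completeness.* After such a replacement, the insertion rule of [1] certifies every parameter whose partial derivative is nowhere zero or identically zero. It needs no assumptions, no solver and no splitting. No order based on the graph alone certifies more (Theorem 1).
- *The exact limit.* With arbitrary reachability orders, increase in $p$ can be certified precisely when $|\partial_p^2f|\le C\,\partial_pf$ for some $C>0$ (Theorem 2).
- *The price.* The witnesses of Theorem 1 have at most doubly exponential size. Some pMCs with $d$ parameters, $O(d)$ states and positive partial derivatives require $2^{2^{d-2}-5}$ states in total, however the box is split into boxes and whichever orders are used (Theorem 4).

Completeness extends to the open unit interval, but fails on the open unit square (Theorem 5).

The key step is a representation theorem. Every rational polynomial that is positive and has positive partial derivatives on the closed unit cube is *exactly* a non-negative combination of voting formulas with independent leaves (Theorem 3). Such formulas translate into pMCs whose order is visible in the graph, and a single loop then accounts for denominators. The construction passes through the solution function. It settles the power of the proof method and is not meant as a practical algorithm. All proofs are in the appendix.

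## 2 Preliminaries and Problem Statement

**Definition 1 (pMC).** A *pMC* $\mathcal M$ consists of a finite set $S$ of states, an initial state $s_I$, a set $V$ of $d$ parameters, and a transition function $P\colon S\times S\to\mathbb Q[V]$. There are two absorbing states, the target $\top$ and the sink $\bot$, and every state can reach one of them. The pMC is *linear* if all $P(s,t)$ have degree at most one. It is *simple* if all $P(s,t)$ are constants or of the form $p$ or $1-p$.

The *edges* are the pairs with $P(s,t)\ne0$. An instantiation of the parameters is *graph-preserving* if it makes every row of $P$ a distribution and every edge positive. A set of instantiations is graph-preserving if all its members are. A *box* is a product of non-degenerate closed intervals with rational endpoints.

Let $v_s$ be the probability of reaching $\top$ from $s$, and let $f=v_{s_I}$. We assume that $s_I$ can reach both $\top$ and $\bot$, so $0<f<1$. Two pMCs are *equivalent on $R$* if $R$ is graph-preserving for both and their solution functions agree on $R$.

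Let $Q$ be the restriction of $P$ to the non-absorbing states. Put $G=(\mathrm{Id}-Q)^{-1}\ge0$ and $D=\det(\mathrm{Id}-Q)>0$. By Cramer's rule, *each of $D$, $D\,G(s,t)$ and $D\,v_s$ is affine in every single row of $P$.* In particular, $f=A/D$ for a polynomial $A$.

A state $s$ is *locally increasing* in $p$ [1] if $\Delta_s:=\sum_t\partial_pP(s,t)\,v_t\ge0$. Differentiating $v=Pv$ gives, on the non-absorbing states,
$$\partial_pv=G\Delta.\tag{1}$$
So $f$ increases in $p$ if all states are locally increasing.

**Definition 2 (Orders).** Let $\preceq$ be a pre-order on $S$.

- It is a *reachability order* on $R$ if $s\preceq t$ implies $v_s\le v_t$ on $R$. The largest such order is called *exhaustive*.
- It is *structural* if $s\preceq t$ implies $v_s\le v_t$ for every assignment of positive probabilities to the edges.
- The *insertion order* $\sqsubseteq$ is the least pre-order with $\bot\sqsubseteq s\sqsubseteq\top$ for all $s$ that obeys the following rule. Every lower bound of all successors of $s$ is below $s$, and every upper bound of all successors of $s$ is above $s$.

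This rule is the one behind Algorithm 1 of [1]. Since $v_s$ is an average over the successors of $s$, the insertion order is structural. Structural orders are reachability orders on every graph-preserving set.

**Definition 3 (Witness).** A reachability order of a linear pMC is an *increasing witness* for $p$ if $t\preceq t'$ whenever $\partial_pP(s,t)<0<\partial_pP(s,t')$ for some $s$. It is a *decreasing witness* if $t'\preceq t$ for all these pairs. A *witness* is either of the two.

As $\sum_t\partial_pP(s,t)=0$, there are constants $c_{t,t'}\ge0$ with
$$\Delta_s=\sum c_{t,t'}\,(v_{t'}-v_t),\tag{2}$$
where the sum ranges over the pairs in Definition 3 that belong to $s$. An increasing witness thus makes all states locally increasing.

*Example 1.* Consider the following pMC from [1, Fig. 1(a)]. State $s_1$ moves to $\top$ with probability $p$ and otherwise to $s_2$. State $s_2$ moves to $\bot$ with probability $p$ and otherwise to $\top$. From $s_1$ we get $f=p+(1-p)^2$, which increases on $R=[0.6,0.9]$. But $\Delta_{s_1}>0>\Delta_{s_2}$, so there is no witness on $R$ or on any smaller box.

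Now put $x=2p-1$, so that $f=\frac34+\frac14x^2$. An equivalent pMC moves to $\top$ with probability $\frac34$, and otherwise requires two successive coins of bias $x$ to succeed. Its insertion order is a witness.

**Problem statement.** Given a pMC and a graph-preserving box $R$, when is there an equivalent linear pMC with a witness, and how large must it be?

The given pMC need not be linear. For the replacement, linearity matters: otherwise any polynomial solution function could be placed on a single edge, and the local check would be the original problem.

## 3 Exact Criteria for Witnesses

**Orders from the graph.** Our main result is that the cheapest of the three kinds of order is complete whenever derivatives do not vanish.

**Theorem 1.** *Let $R$ be a graph-preserving box for $\mathcal M$, and let $J\subseteq V$. The following are equivalent.*

*(a) For every $p\in J$, the derivative $\partial_pf$ is nowhere zero or identically zero on $R$.*

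*(b) $\mathcal M$ is equivalent on $R$ to a linear pMC whose insertion order is a witness for every $p\in J$.*

*(c) $\mathcal M$ is equivalent on $R$ to a linear pMC with a structural order that is a witness for every $p\in J$.*

*The pMC in (b) can be chosen simple, up to an affine change of each parameter, and such that all cycles among non-absorbing states pass through its initial state.*

Nothing is required of the parameters outside $J$. In the pMC that we construct, all required comparisons arise in one pass. First $s_I$ is placed between $\bot$ and $\top$, and then the other states are inserted in a reverse topological order. This is a run of the algorithm of [1] with $s_I$ as its only cycle-breaking state.

Parameter lifting [5] bounds $f$ by giving each state its own copy of the parameters and optimising over all copies. Theorem 1 removes the error of this relaxation.

**Corollary 1.** *If (a) holds for $J=V$, then $\mathcal M$ is equivalent on $R$ to a linear pMC on which parameter lifting yields the exact minimum and maximum of $f$ on every box contained in $R$.*

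**Arbitrary orders.** The algorithm of [1] can also make assumptions about the order and discharge them with a solver. At best, this yields the exhaustive order. The following inequality limits every such extension.

**Lemma 1.** *Let all states of a linear pMC be locally increasing in $p$ at an instantiation $\vec u$. Suppose that changing $p$ by at most $\rho>0$ keeps $\vec u$ graph-preserving. Then*
$$|\partial_p^2f(\vec u)|\le\frac{4|S|}{\rho}\,\partial_pf(\vec u).$$

On a box, this is the only obstruction.

**Theorem 2.** *Let $R$ be a graph-preserving box for $\mathcal M$, and let $p\in V$. The following are equivalent.*

*(a) There is a $C>0$ with $|\partial_p^2f|\le C\,\partial_pf$ on $R$.*

*(b) $\mathcal M$ is equivalent on $R$ to a linear pMC whose exhaustive order is an increasing witness for $p$.*

*(c) $\mathcal M$ is equivalent on $R$ to a linear pMC whose states are all locally increasing in $p$ on $R$.*

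*Example 2.* Let all parameters range over $[\frac14,\frac34]$. The function $\frac14+p(q-\frac12)^2$ has a witness for $p$, but no structural one. The function $\frac12+(p-\frac12)^3$ is strictly increasing, but has no witness at all.

## 4 Constructing Witnesses

This section develops the construction for Theorem 1. We first describe formulas whose order is visible in the graph (Sect. 4.1). We then show that they represent polynomials exactly (Sect. 4.2), and finally treat rational functions (Sect. 4.3).

We work with variables $x=(x_1,\dots,x_d)$ on the cube $[0,1]^d$, and write $\|\cdot\|$ for the maximum norm there. In this section and the appendix, the degree of a polynomial is its largest degree in a single variable.

### 4.1 From trees to pMCs

**Definition 4 (Tree).** *Trees* are generated by
$$\tau::=0\mid1\mid x_i\mid\textstyle\sum_j\lambda_j\tau_j\mid\mathrm{VOT}_k(\tau_1,\dots,\tau_m),$$
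where the $\lambda_j$ are positive rationals that sum to one. Each tree denotes a polynomial. The *voting gate* $\mathrm{VOT}_k$ denotes the probability that at least $k$ out of $m$ independent events with probabilities $\tau_1,\dots,\tau_m$ occur. A tree is *shallow* if every branch has at most three voting gates. We write $\mathcal C$ for the set of non-negative rational multiples of polynomials of shallow trees.

The gates AND and OR are the cases $k=m$ and $k=1$. A gate with $k\le0$ denotes $1$, and one with $k>m$ denotes $0$. Let $T_{N,k}(x_i)$ be $\mathrm{VOT}_k$ applied to $N$ copies of $x_i$.

The set $\mathcal C$ is closed under addition. If $U\in\mathcal C$, then mixing with $0$ shows that $cU$ is the polynomial of a shallow tree for all sufficiently small rational $c>0$.

**Lemma 2.** *Given a tree $\tau$ and two states $\mathit{lo}\sqsubseteq\mathit{hi}$, one can add an acyclic set of simple states, with an entry $e$, such that:*

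1. *from $e$, the chain exits to $\mathit{hi}$ with probability $\tau$, and otherwise to $\mathit{lo}$;*
2. *$\mathit{lo}\sqsubseteq e\sqsubseteq\mathit{hi}$;*
3. *every new parametric state has successors $t\sqsubseteq t'$ and moves to $t'$ with some probability $x_i$.*

*A shallow tree with $\nu$ nodes needs at most $\nu^4$ new states.*

We call this a *gadget* for $\tau$ with exits $(\mathit{lo},\mathit{hi})$. The entry may coincide with an exit.

### 4.2 From polynomials to trees

A tree cannot read the outcome of a coin twice. This makes its order visible, but it also rules out the usual Bernstein representation, which counts successes and then evaluates an arbitrary monotonic function of the counts. Nevertheless, trees suffice.

**Theorem 3.** *Let $U\in\mathbb Q[x]$ have degree at most $n$. Suppose that $\mu\le U\le1$ and $\partial_iU\ge\mu$ on $[0,1]^d$, for all $i$ and some rational $\mu>0$. Then $U\in\mathcal C$, by a tree with $(2dn/\mu)^{\mathrm{poly}(d)}$ nodes.*

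The proof first approximates and then absorbs the error. The two steps meet in the norm
$$\|h\|_*=\max_{I\subseteq\{1,\dots,d\}}\|\partial_Ih\|,\qquad\text{where }\partial_I=\prod_{i\in I}\partial_i .$$

**Lemma 3.** *Let $g\in\mathbb Q[x]$ have degree at most $n$, with $0\le g\le1$ and all $\partial_ig\ge0$ on the cube. For every rational $0<\varepsilon\le1$, there is a shallow tree $\tau$ with $\|g-\tau\|_*\le\varepsilon$ and $(2dn/\varepsilon)^{\mathrm{poly}(d)}$ nodes.*

**Lemma 4.** *Let $h\in\mathbb Q[x]$ have degree at most $n$, and let $\|h\|_*\le\varepsilon\in\mathbb Q$. Then $h+2^d\varepsilon\,(1+\sum_ix_i)\in\mathcal C$, by a tree with $(2dn)^{O(d)}$ nodes.*

In Lemma 4, the polynomial $h$ need not be monotonic. Its negative terms are absorbed by the telescoping identity
$$\sum_{j=1}^r\tau_j-\prod_{j=1}^r\tau_j=\sum_{j=2}^r\mathrm{OR}\big(\mathrm{AND}(\tau_1,\dots,\tau_{j-1}),\tau_j\big).\tag{3}$$

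### 4.3 Treating denominators

Let $f=A/D$ with $0<A<D\le1$ on the cube. For $L\ge1$, put $H=(1-D)^L$ and
$$U=A\sum_{j<L}(1-D)^j=f\,(1-H),\qquad W=(D-A)\sum_{j<L}(1-D)^j=(1-f)(1-H).\tag{4}$$
These are polynomials with $f=U/(U+W)$. For large $L$, the error $H$ and its first derivatives are small. So $U$ inherits the positive derivatives of $f$, and $W$ inherits the negative derivatives of $1-f$.

The parameters outside $J$, called $y$, are handled by counting. Let $b_l(y)=\prod_j\binom N{l_j}y_j^{l_j}(1-y_j)^{N-l_j}$ be the Bernstein basis of degree $N$. A *counter* for $y$ tosses $N$ coins of each bias $y_j$ in turn, and remembers only the numbers of tosses and successes. It ends in state $l$ with probability $b_l(y)$, and has $(N+1)^{O(d)}$ states.

**Lemma 5.** *Let $U=\sum_lb_l(y)U_l(x)$ and $W=\sum_lb_l(y)W_l(x)$ be positive on the open cube. Suppose that all $U_l(x)$ and all $W_l(1-x)$ lie in $\mathcal C$. Then $U/(U+W)$ is the solution function of a simple pMC whose insertion order is an increasing witness for every $x_i$.*

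## 5 The Limits of Completeness

**How large are the witnesses?** Let $\sigma$ be the length of the encoding of $\mathcal M$ and $R$, with exponents in unary.

**Theorem 4.**

*(a) The pMC in Theorem 1(b) can be chosen with at most $2^{\sigma^{O(d)}}$ states.*

*(b) For every $d\ge3$, there is a simple acyclic pMC $\mathcal M_d$ with $d$ parameters, $O(d)$ states and constants of $O(\log d)$ bits that has the following properties. All partial derivatives of its solution function are positive on $R=[\frac14,\frac34]^d$. Moreover, there is a parameter $p$ such that, whenever*

- *$R$ is covered by finitely many boxes $R_j\subseteq R$, and*
- *$\mathcal M_d$ is equivalent on $R_j$ to a linear pMC whose states are all locally increasing in $p$ on $R_j$,*

*these pMCs have at least $2^{2^{d-2}-5}$ states in total.*

*(c) The same holds with two parameters, $O(1)$ states, constants of $O(b)$ bits, and the lower bound $2^{b-5}$.*

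The worst-case size is therefore doubly exponential in general, and exponential for every fixed $d\ge2$. The lower bounds use no complexity assumption. They allow arbitrary linear rewriting, arbitrary splitting into boxes, and free access to the exhaustive order.

**Is a closed box needed?** For simple pMCs, the largest graph-preserving set is typically the open cube. There the answer depends on the dimension.

**Theorem 5.**

*(a) Let $\mathcal M$ have one parameter, and let $(0,1)$ be graph-preserving. Then $\mathcal M$ is equivalent on $(0,1)$ to a simple pMC whose insertion order is a witness if and only if $f$ is constant or $f'$ has no zero in $(0,1)$.*

*(b) The function $f=(p+q-2pq)/(1-pq)$ is the solution function of a simple pMC and has positive partial derivatives on $(0,1)^2$. No linear pMC that is equivalent on $(0,1)^2$ has all states locally increasing in both $p$ and $q$.*

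## 6 Related Work

*Monotonicity.* Reachability orders, local monotonicity and the insertion rule are due to Spel et al. [1], who prove soundness. Later work adds parameter lifting [2] and compositional rules [7]. Heck et al. [4] study transformations that tighten parameter lifting, and Corollary 1 gives a class of pMCs for which a linear replacement makes it exact. We know of no earlier completeness theorem for reachability orders, and of no lower bound on witnesses that survives a change of the model.

*Pre-orders.* The largest structural order is the never-worse relation of Le Roux and Pérez [6]. Engelen et al. [3] reduce monotonicity of simple pMCs, in quasi-polynomial time, to comparing two states of a derived pMC. That comparison is coETR-complete in general, whereas the comparisons in Theorem 1 are read off from the graph.

*Realising functions.* Mossel and Peres [9] realise rational functions of one variable by tossing a block of coins and restarting. Our loop follows their idea. Winkler et al. [8] realise univariate polynomials by acyclic pMCs, using Handelman's theorem [12]. Theorem 3 can be read as a monotonic counterpart of that theorem. Morina et al. [10] use monotonic updates to sample univariate rational functions. These works do not ask for a certificate that the realised function is monotonic. Paes Leme and Schneider [11] show that boundary behaviour can prevent realisation in several variables. In Theorem 5(b), the function is realisable and only the witness is missing.

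*Techniques.* The first step of Lemma 3 combines amplification in the style of Moore and Shannon [13] with lattice approximation of monotonic functions [14]. The expansion into mixed derivatives in Lemma 4 is the one familiar from the Koksma–Hlawka inequality. Identity (1) is classical [15], and the estimate on $G$ in Lemma 1 is an entrywise perturbation bound in the spirit of [16]. Repeated squaring is a standard source of tiny minima [17], and has been used for subtraction-free lower bounds [18]. The encoding of a polynomial in Theorem 4(b) is a variant of Chonev's trick, as presented in [8].

## 7 Conclusion and Future Work

On closed boxes and up to equivalence, the insertion rule proves all monotonicity with non-vanishing derivatives. Arbitrary orders add only cases in which the derivative vanishes along entire lines in the direction of the parameter, and they cannot avoid doubly exponential size. It remains open to characterise witnesses on the open cube in several dimensions, and to find classes of pMCs for which small witnesses can be computed without the solution function.

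## A Proofs

We use Markov's inequality: a polynomial $h$ of degree at most $n$ satisfies $\|\partial_ih\|\le2n^2\|h\|$. We also need a standard estimate on Bernstein coefficients.

**Lemma 6.** *Let $h$ be a real polynomial of degree at most $n$ in $d$ variables, where $n\ge1$. Let $0<\varepsilon\le1$ and $N\ge dn^4/\varepsilon$. Then the coefficients of $h=\sum_kh_kb_k$ in the Bernstein basis of degree $N$ satisfy $|h_k-h(k/N)|\le\varepsilon\|h\|$.*

*Proof.* The operator $Bh=\sum_kh(k/N)b_k$ maps the polynomials of degree at most $n$ to themselves. Taylor's formula, applied one variable at a time, gives
$$\|Bh-h\|\le\sum_i\frac{\|\partial_i^2h\|}{8N}\le\frac\varepsilon2\|h\|.$$
So $B$ is invertible on this space, and $\tilde h=B^{-1}h$ satisfies $\|\tilde h-h\|\le\varepsilon\|h\|$. Finally, $h_k=\tilde h(k/N)$. ∎

### A.1 Proof of Lemma 1

Primes denote derivatives in $p$. We have $G'=GQ'G$. Since the pMC is linear, $\Delta'=Q'v'=Q'G\Delta$. Differentiating (1) therefore gives
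$$v''=2G'\Delta .$$

To bound $G'$, give each state its own copy of $p$, ranging within distance $\rho$ of its value in $\vec u$. All resulting chains have the same graph. Hence $D$ and $D\,G(s,t)$ are non-negative and affine in each copy.

An affine function $h$ that is non-negative on an interval of radius $\rho$ satisfies $|h'|\le h/\rho$ at the centre. Summing over the copies, we get at $\vec u$
$$|D'|\le\frac{|S|}\rho D,\qquad|(D\,G(s,t))'|\le\frac{|S|}\rho D\,G(s,t).$$
Thus $|G'(s,t)|\le\frac{2|S|}\rho G(s,t)$. As $\Delta\ge0$, it follows that $|f''|\le\frac{4|S|}\rho(G\Delta)_{s_I}=\frac{4|S|}\rho f'$. ∎

### A.2 Proofs of Lemmas 2 and 5

*Proof (Lemma 2).* We use induction on $\tau$. Parallel edges are merged.

For $0$ and $1$, the entry is $\mathit{lo}$ and $\mathit{hi}$, respectively. For $x_i$, it is a new state that moves to $\mathit{hi}$ with probability $x_i$ and otherwise to $\mathit{lo}$. For $\sum_j\lambda_j\tau_j$, it is a new state that moves with probability $\lambda_j$ to a gadget for $\tau_j$ with exits $(\mathit{lo},\mathit{hi})$. In both of the last cases, the insertion rule puts the new state between the exits.

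For $\mathrm{VOT}_k(\tau_1,\dots,\tau_m)$, we define states $e(r,j)$ for $0\le r\le m$ and $j\in\mathbb Z$. In $e(r,j)$, we still need $j$ successes among $\tau_1,\dots,\tau_r$. Put $e(r,j)=\mathit{hi}$ if $j\le0$, and $e(r,j)=\mathit{lo}$ if $j>r$. Otherwise, let $e(r,j)$ be the entry of a new gadget for $\tau_r$ with exits $(e(r-1,j),\,e(r-1,j-1))$. The overall entry is $e(m,k)$, and claim 1 is immediate.

We show by induction on $r$ that $e(r,j+1)\sqsubseteq e(r,j)$ for all $j$. For $r=0$, this follows from $\mathit{lo}\sqsubseteq\mathit{hi}$. If it holds for $r-1$, then the exits of the gadgets in row $r$ are ordered. The lemma for $\tau_r$ gives
$$e(r-1,j)\sqsubseteq e(r,j)\sqsubseteq e(r-1,j-1).$$
For $j\le0$ and $j>r$, these three states coincide. Hence $e(r,j+1)\sqsubseteq e(r-1,j)\sqsubseteq e(r,j)$ for all $j$. This proves claims 2 and 3.

A voting gate copies each of its subtrees at most $\nu$ times. In a shallow tree, every node thus yields at most $\nu^3$ states. ∎

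*Proof (Lemma 5).* Swap $0$ and $1$ in a tree $\tau$, and replace each $\mathrm{VOT}_k$ with $m$ inputs by $\mathrm{VOT}_{m-k+1}$. The result denotes $1-\tau(1-x)$. So for a small rational $c>0$, all $cU_l$ and all $1-cW_l$ are polynomials of shallow trees.

The state $s_I$ chooses between two counters for $y$ with equal probability. From end state $l$ of the first, the chain enters a gadget for $cU_l$ with exits $(s_I,\top)$. From end state $l$ of the second, it enters a gadget for $1-cW_l$ with exits $(\bot,s_I)$.

One round ends in $\top$ with probability $cU/2$, in $\bot$ with probability $cW/2$, and otherwise in $s_I$. So the solution function is $U/(U+W)$. Since $\bot\sqsubseteq s_I\sqsubseteq\top$, Lemma 2 applies to all gadgets. No other state depends on $x$. ∎

### A.3 Proofs of Lemmas 3 and 4 and Theorem 3

*Proof (Lemma 3).* All derivatives of $g$ of order at most $d+1$ are bounded by $\Lambda=(2n^2)^{d+1}$. Put
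$$K=d\Lambda,\qquad\eta=\frac{\varepsilon}{6K},\qquad\delta=\frac\varepsilon3\Big(\frac\eta2\Big)^d.$$

*Step 1: uniform approximation.* Let $m=\lceil(2K+2)/\delta\rceil$ and $N=dm^3(m+1)^d$. For $z\in\{0,\frac1m,\dots,1\}^d$, define
$$\pi_z=\mathrm{AND}_i\ T_{N,\,Nz_i-N/m}(x_i).$$
By Chebyshev's inequality, a binomial variable with $N$ trials deviates from its mean by $N/m$ or more with probability at most $m^2/(4N)$. Consequently:

- if $z\le x$, then $\pi_z(x)\ge1-1/m$;
- if $z_i\ge x_i+2/m$ for some $i$, then $\pi_z(x)\le1/(m(m+1)^d)$.

For $1\le j\le m$, let $\omega_j$ be the OR of all $\pi_z$ with $g(z)\ge j/m$. Let $\omega=\frac1m\sum_j\omega_j$. Recall that $g$ is monotonic and $K$-Lipschitz for the maximum distance.

If $j\le mg(x)-K$, then rounding $x$ down to the grid gives a point $z\le x$ with $g(z)\ge j/m$. So $\omega_j(x)\ge1-1/m$. If $j>mg(x)+2K$, then every $z$ with $g(z)\ge j/m$ has a coordinate with $z_i\ge x_i+2/m$. So $\omega_j(x)\le1/m$. Averaging over $j$ gives $\|\omega-g\|\le(2K+2)/m\le\delta$.

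*Step 2: smoothing.* For a polynomial $h$, let
$$\bar h(x)=\int_{[0,1]^d}h\big((1-\eta)x+\eta z\big)\,dz.$$
This is the average of $h$ over a cube of side $\eta$. Differentiating in $x_i$ replaces the average in coordinate $i$ by $(1-\eta)/\eta$ times a difference of two values. Therefore $\|\bar h\|_*\le(2/\eta)^d\|h\|$. In particular, $\|\bar\omega-\bar g\|_*\le\varepsilon/3$.

On the other hand, $\partial_I\bar g(x)$ is $(1-\eta)^{|I|}$ times an average of $\partial_Ig$ over points within distance $\eta$ of $x$. Hence $\|\bar g-g\|_*\le2d\eta\Lambda=\varepsilon/3$.

*Step 3: a finite mixture.* Let $\nu$ be the number of nodes of $\omega$, which bounds its degree. Let $r=\lceil3d(2\nu^2)^{d+1}/\varepsilon\rceil$, and let $\tau$ be the average of $\omega((1-\eta)x+\eta z)$ over all $z\in\{0,\frac1r,\dots,\frac{r-1}r\}^d$.

Each $(1-\eta)x_i+\eta z_i$ is a mixture of $x_i$, $0$ and $1$. So $\tau$ is a shallow tree. Each $\partial_I\tau$ is a Riemann sum for $\partial_I\bar\omega$, whose integrand is $d(2\nu^2)^{d+1}$-Lipschitz in $z$. Thus $\|\tau-\bar\omega\|_*\le\varepsilon/3$, and altogether $\|\tau-g\|_*\le\varepsilon$.

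We chose a bounded number of quantities, and each is at most an $O(d)$-th power of the product of $2dn/\varepsilon$ and the earlier ones (counting $\eta$ and $\delta$ by their inverses). This gives the size bound. ∎

*Proof (Lemma 4).* The fundamental theorem of calculus, applied in each variable, gives
$$h(x)=h(0)+\sum_{I\ne\emptyset}\ \int_{\prod_{i\in I}[0,x_i]}(\partial_Ih)(t_I,0)\,dt_I .$$
Here the coordinates outside $I$ are set to zero. Let $N=dn^4+1$, and expand each integrand in the Bernstein basis of degree $N-1$. By Lemma 6, all coefficients have absolute value at most $2\varepsilon$. In one variable, the basis polynomial with index $k-1$ has the antiderivative $T_{N,k}/N$. So
$$h=h(0)+\sum_{I\ne\emptyset}N^{-|I|}\sum_{k\in\{1,\dots,N\}^I}c_{I,k}\prod_{i\in I}T_{N,k_i}(x_i),\qquad|c_{I,k}|\le2\varepsilon .$$

For each $I$ and $k$, we have
$$c_{I,k}\prod_{i\in I}T_{N,k_i}(x_i)+2\varepsilon\sum_{i\in I}T_{N,k_i}(x_i)\in\mathcal C .$$
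This is clear for $c_{I,k}\ge0$, and follows from (3) for $c_{I,k}<0$. Now add these expressions with the weights $N^{-|I|}$. Since $\sum_{k=1}^NT_{N,k}(x_i)=Nx_i$, the extra terms sum to
$$2\varepsilon\sum_I\sum_{i\in I}x_i=2^d\varepsilon\sum_ix_i .$$
Finally, $h(0)+2^d\varepsilon\ge0$. There are at most $(N+1)^d$ terms, each with $O(d^2N)$ nodes. ∎

*Proof (Theorem 3).* Let $\lambda=\mu/(d+1)$ and $g=U-\lambda(1+\sum_ix_i)$. Then $0\le g\le1$ and $\partial_ig\ge0$. Lemma 3 gives a shallow tree $\tau$ with $\|g-\tau\|_*\le\lambda2^{-d}$. By Lemma 4, the bracket in
$$U=\tau+\Big[(g-\tau)+\lambda\big(1+\textstyle\sum_ix_i\big)\Big]$$
lies in $\mathcal C$. The degree of $\tau$ is at most its number of nodes, which gives the size bound. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*(b) ⇒ (c).* The insertion order is structural.

*(c) ⇒ (a).* Work in the linear pMC, and let $\preceq$ be a structural increasing witness for $p$. The decreasing case is symmetric. The assignments of positive probabilities to the edges form a product $\Omega$ of relatively open simplices, one for each row.

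For $t\preceq t'$, the function $D\,(v_{t'}-v_t)$ is non-negative on $\Omega$ and affine in each row. A non-negative affine function with a zero in a relatively open simplex vanishes on that simplex. Changing one row at a time, we see that $v_{t'}-v_t$ is positive throughout $\Omega$ or zero throughout $\Omega$.

The same holds for $G(s_I,s)$, which is positive precisely if $s$ is reachable. By (1) and (2), $\partial_pf$ is a sum of terms, each of which is positive throughout $R$ or zero throughout $R$.

*(a) ⇒ (b).* Write $f=A/D$. If $\partial_pf$ vanishes identically for some $p\in J$, substitute for $p$ a rational value from its interval. No state will depend on such a parameter.

By compactness, the inequalities $0<A<D$ and the signs of the remaining $\partial_pf$, $p\in J$, persist on a box that contains $R$ in its interior. Map this larger box to the unit cube by an affine change of each parameter, reversing the direction where $\partial_pf<0$. Call the new parameters $x$ if they come from $J$, and $y$ otherwise. Scale $A$ and $D$ so that $D\le1$.

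Let $n$ bound the degrees of $A$ and $D$. Let $\mu>0$ be a rational lower bound on the cube for $D$, $f$, $1-f$ and all $\partial_{x_i}f$. In (4), we have
$$0\le H\le(1-\mu)^L,\qquad\|\partial_{x_i}H\|\le2n^2L(1-\mu)^{L-1}.$$
Some $L$ that is polynomial in $n/\mu$ therefore gives $H\le\frac14$ and $\|\partial_{x_i}H\|\le\frac\mu4$. Then
$$\tfrac\mu2\le U\le1,\qquad\tfrac\mu2\le W\le1,\qquad\partial_{x_i}U\ge\tfrac\mu2,\qquad\partial_{x_i}W\le-\tfrac\mu2 .$$

Expand $U=\sum_lb_l(y)U_l(x)$ and $W=\sum_lb_l(y)W_l(x)$. For fixed $x$, apply Lemma 6 in the variables $y$ to $U$ and to $\partial_{x_i}U$, with $\varepsilon=\mu/(8n^2L^2)$. It shows that a Bernstein degree polynomial in $dn/\mu$ ensures $\frac\mu4\le U_l\le2$ and $\partial_{x_i}U_l\ge\frac\mu4$. The same holds for $W_l(1-x)$.

By Theorem 3, applied to half of each of these polynomials, they all lie in $\mathcal C$. If there are no variables $x$, they are positive constants and this is trivial. Lemma 5 now gives the required pMC. It is graph-preserving on $R$, because $R$ is mapped into the open cube. By Lemma 2 and Theorem 3, its number of states is at most
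$$(2dn/\mu)^{\mathrm{poly}(d)}.\tag{5}$$
∎

*Proof (Corollary 1).* In this pMC, give each state its own copy of its parameter. The graph is unchanged, so the insertion order is a witness for each copy, in the direction of the original parameter. Both extrema over the copies are thus attained at corners where all copies of each parameter agree. ∎

### A.5 Proof of Theorem 2

*(b) ⇒ (c).* This follows from (2).

*(c) ⇒ (a).* All edges of the linear pMC are positive on the compact box $R$, and its rows sum to one identically. So some neighbourhood of $R$ is graph-preserving, and Lemma 1 applies with a single $\rho$ at all points of $R$.

*(a) ⇒ (b).* Write $R=[a,b]\times Y$, where $[a,b]$ is the range of $p$. By (a), $\partial_pf\ge0$. By Grönwall's inequality, for each $y\in Y$ its maximum on $[a,b]$ is at most $e^{C(b-a)}$ times its minimum. The same holds for the polynomial $E=D^2\partial_pf$, with another constant independent of $y$.

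The polynomials $E(\cdot,y)$ have bounded degree. So their derivatives on $[a-1,b+1]$ are bounded by a fixed multiple of their maxima on $[a,b]$. The comparison of maximum and minimum therefore persists on a slightly larger interval that does not depend on $y$.

Enlarge $R$ accordingly, keeping $0<A<D$, and rescale to the unit cube with $D\le1$. Let $x$ be the rescaled $p$, and keep the names $y$ and $Y$. There is now a constant $0<\gamma\le1$ with
$$\gamma\,m(y)\le\partial_xf(x,y)\le m(y)\qquad(x\in[0,1],\ y\in Y),$$
where $m(y)=\max_x\partial_xf(x,y)$.

Choose $L$ in (4) so that $H\le\frac12$ and $\|\partial_xH\|\le\gamma/4$. By Lemma 6, for large $N$ all Bernstein coefficients $U_{k,l}$ and $W_{k,l}$ are positive. Here $k$ belongs to $x$ and $l$ to $y$.

The new pMC runs a counter for $x$ and then a counter for $y$. With counts $(k,l)$, it moves to $\top$ with probability $cU_{k,l}$, to $\bot$ with probability $cW_{k,l}$, and otherwise back to the start, for a small rational $c>0$. Its solution function is $U/(U+W)=f$.

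Fix an instantiation $(x_0,y)$ from $R$, and let $\theta=f(x_0,y)$. The state reached after the first counter, with $k$ successes, has value $\theta+c\,\Phi_k$. Here $\Phi_k$ is the $k$-th Bernstein coefficient of
$$\Phi(x)=(1-\theta)\,U(x,y)-\theta\,W(x,y)=(1-H(x,y))\,(f(x,y)-\theta).$$
Since $|f(x,y)-\theta|\le m(y)$, its derivative $\Phi'=(1-H)\partial_xf-(f-\theta)\partial_xH$ satisfies
$$\tfrac\gamma4\,m(y)\le\Phi'\le2m(y).$$

Apply Lemma 6 to $\Phi'$ with $\varepsilon=\gamma/8$. For all large $N$, independently of the instantiation, the coefficients $N(\Phi_{k+1}-\Phi_k)$ of $\Phi'$ are non-negative. So the values after the first counter increase with $k$. By backward induction, the values within each layer of that counter increase with the number of successes. These are the only states that depend on $p$, so the exhaustive order is an increasing witness. ∎

### A.6 Proof of Theorem 4

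*(a)* We use the following case of [17, Thm. 1]. Let an integer polynomial in $d$ variables be positive on $[0,1]^d$. Let its total degree be at most an even number $n$, and let its coefficients be bounded in absolute value by $\Gamma\ge6d$. Then its minimum on the cube is at least $(16\,\Gamma n^d)^{-d(2n)^d}$.

Rescale $R$ to the unit cube. Consider $A$, $D-A$, and the polynomials $\pm D^2\partial_pf$ for those $p\in J$ whose derivative has no zero, with the sign that makes them positive. After clearing denominators, their degrees and the bit lengths of their coefficients are polynomial in $\sigma$. So their minima are at least $2^{-\sigma^{O(d)}}$.

On $[-1,2]^d$, these polynomials and their gradients are bounded by $2^{\mathrm{poly}(\sigma)}$. Widening the box by a sufficiently small $2^{-\sigma^{O(d)}}$ thus loses at most half of each minimum. In Sect. A.4 we may therefore take $1/\mu\le2^{\sigma^{O(d)}}$, and (5) gives the claim.

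*(b)* Let $m=d-2$. The parameters are $p,q,z_1,\dots,z_m$. With $w_j=z_j-\frac12$, put
$$g=(w_1-\tfrac14)^2+\sum_{j<m}(w_{j+1}-w_j^2)^2+w_m^2,\qquad F=\tfrac13(p-q)^3+p\,g+2q+2\sum_jz_j .$$
The squares in $g$ have no common zero, so $\partial_pF=(p-q)^2+g>0$. On $R$ we have $|w_j|\le\frac14$, which gives $|\partial_{z_j}g|\le\frac32$. Hence the other partial derivatives of $F$ are also positive on $R$.

The polynomial $F$ has $O(d)$ monomials, of total degree at most five. Let $c_\alpha$ be their coefficients, and let $\Lambda=\sum_\alpha|c_\alpha|$. The pMC $\mathcal M_d$ picks monomial $\alpha$ with probability $|c_\alpha|/\Lambda$ and tosses one coin for each of its factors. If all succeed, it moves to $\top$ when $c_\alpha>0$ and to $\bot$ when $c_\alpha<0$. Otherwise a fair coin decides. Its solution function is $f=\frac12+F/(2\Lambda)$.

Let $z^*$ be the point with $w_j=4^{-2^{j-1}}$ for all $j$. There $g=\theta^2$, where $\theta=2^{-2^m}$. The boxes $R_j$ cover the segment $\{(t,t,z^*):\frac14\le t\le\frac34\}$. Each box meets it in an interval of values $t$, of length $\lambda_j$ say, and $\sum_j\lambda_j\ge\frac12$.

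We claim that the pMC for $R_j$ has $n_j\ge\lambda_j/(16\theta)$ states. This is trivial if $\lambda_j<4\theta$. Otherwise, let $t$ be the midpoint of the interval, and consider $\vec u=(t+\theta,\,t,\,z^*)$. Changing $p$ by at most $\rho=\lambda_j/4$ keeps $\vec u$ in $R_j$. Lemma 1 yields
$$\frac1\theta=\frac{2\theta}{2\theta^2}=\frac{\partial_p^2f(\vec u)}{\partial_pf(\vec u)}\le\frac{16\,n_j}{\lambda_j},$$
as claimed. Summing gives $\sum_jn_j\ge1/(32\theta)=2^{2^{d-2}-5}$.

*(c)* Omit the parameters $z_j$, and replace $g$ by the constant $\theta^2$ with $\theta=2^{-b}$. The argument is unchanged. ∎

### A.7 Proof of Theorem 5

*(a)* Necessity follows as in (c) ⇒ (a) of Theorem 1, which did not use compactness. For sufficiency, the constant case is trivial, and by symmetry we may assume $f'>0$ on $(0,1)$.

Let $w=p(1-p)$. As $f'$ is rational, $f'\ge\gamma w^r$ on $(0,1)$ for some $\gamma>0$ and $r\in\mathbb N$. Write $f=A/D$, now in lowest terms. Since $f$ is bounded, $D$ has no zero on $[0,1]$. So there are $K_0,h_0\in\mathbb Q[p]$ with $DK_0+w^{r+1}h_0=1$.

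Choose $K_1\in\mathbb Q[p]$ close to $h_0/D$ in the $C^1$-norm, and put $K=K_0+w^{r+1}K_1$. Then
$$H:=1-DK=w^{r+1}(h_0-DK_1).$$
For a close enough choice, $|H|\le\frac12$ and $|H'|\le\gamma w^r/4$. The polynomials $U=AK=f(1-H)$ and $W=(D-A)K=(1-f)(1-H)$ are then positive on $(0,1)$, and satisfy $U'>0>W'$ there.

Now $U'$ is a product of some $p^\alpha(1-p)^\beta$ and a polynomial that is positive on $[0,1]$. By Lemma 6, it is a non-negative combination of Bernstein polynomials of a common degree $N-1$. Integration writes $U$ as $U(0)\ge0$ plus a non-negative combination of the $T_{N,k}$. So $U\in\mathcal C$, and likewise $W(1-p)\in\mathcal C$. Lemma 5 concludes the proof.

*(b)* Toss one coin of bias $p$ and one of bias $q$. Move to $\top$ if exactly one succeeds, to $\bot$ if neither does, and restart if both do. This gives $f$. We have $\partial_pf=(1-q)^2/(1-pq)^2>0$, and symmetrically for $q$.

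Suppose that an equivalent linear pMC is locally increasing in both parameters. Choose one with the fewest parametric states. Let $P_0$ be its transition matrix at $(1,1)$, which is stochastic by continuity. Write $\Delta^p$ and $\Delta^q$ for the vectors $\Delta$ of the two parameters. By linearity, at every point of $(0,1)^2$,
$$P_0v-v=(1-p)\Delta^p+(1-q)\Delta^q .$$

Assume that $P_0$ has a recurrent class $Z$ of states other than $\top$ and $\bot$. Averaging over its stationary distribution turns the left side into zero. Both terms on the right are non-negative, so $\Delta^p=\Delta^q=0$ on $Z$, at every point of the open square.

The class $Z$ contains a parametric state, since otherwise it could not reach $\top$ or $\bot$. Replace the row of that state by its value at $(\frac12,\frac12)$. The graph is unchanged. The vector $v$ still solves the equations, because $\Delta^p$ and $\Delta^q$ vanish at that state. We obtain an equivalent, locally increasing pMC with fewer parametric states, a contradiction.

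So no such class exists, and $\mathrm{Id}-Q$ is invertible at $(1,1)$. Hence $1-f=(1-p)(1-q)/(1-pq)$ extends to a differentiable function near $(1,1)$. This extension vanishes along the edges $p=1$ and $q=1$, so its gradient at $(1,1)$ is zero. But on the diagonal it equals $(1-p)/(1+p)$, whose derivative at $p=1$ is $-\frac12$. This is a contradiction. ∎
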